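# Sampling and Correlated Dummies Make the Augmented Shuffle Model as Powerful as Central Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a local-noise-free protocol, users add no noise to their data. A shuffler samples their messages, adds dummies, and shuffles the result. Such protocols provide DP (Differential Privacy) and resist both collusion and data poisoning, but they are known only for histograms and related statistics. For harder tasks, one-round shuffle protocols that resist collusion can need exponentially more users than the central model.

We show that local-noise-free protocols can realize *every* symmetric central mechanism with finite range. It suffices to run parallel copies of the protocol of Murakami, Sei, and Eriguchi on the raw inputs and to correlate the dummy counts. The number of users is unchanged, and the losses in privacy and accuracy are arbitrarily small. Privacy holds even if all other users send arbitrary messages and collude with the data collector. Poisoning achieves no more than lying about one's input. These guarantees are information-theoretic. With one-way functions, a variant runs every efficient mechanism at a cost polynomial in the number of users and the bit length of an input. We also prove that sampling is the source of this power. Every sampling probability in $(0,1)$ gives universality, whereas probability $1$ forces an exponential loss.

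## 1. Introduction

DP [1] is most accurate in the central model, where one trusted server holds all the data. The shuffle model aims at the same accuracy with a less trusted party, a shuffler that only permutes encrypted messages. The noise must then come from the users. Users who collude with the data collector can remove their part of it, and fake users can replace their part with crafted messages.

Murakami, Sei, and Eriguchi [2] answer both attacks with *LNF (local-noise-free) protocols* in the *augmented shuffle model*. Each user sends her encrypted input. The shuffler keeps each message with probability $\beta$, adds a random number of dummies for each item, and shuffles. The collector thus sees a noisy histogram. Sampling is optional there: it amplifies privacy, saves communication, and permits pure DP.

This raises a basic question. *Which central mechanisms can such a shuffler run while remaining robust to both attacks?* There is good reason to expect a short list. Cheu and Ullman [3] prove that one-round robust shuffle protocols need $\Omega(2^{b/2})$ users to learn parities on $b$ bits, and $\Omega(\sqrt k)$ users to select the best of $k$ attributes. The central model needs $O(b)$ and $O(\log k)$. An augmented shuffler seems only slightly stronger. It cannot read messages, it treats all of them alike, and it draws its dummies independently of them.

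In this work, we prove that it can run all of them. Our key insight is that **the shuffler can write the answers for all possible databases into its dummy counts, and let the sampling noise of the real messages destroy every answer but the correct one.** The more users hold an item, the noisier the count of that item becomes. Colluding users cannot remove this noise, because they do not know which of their messages were sampled.

**Our Contributions.** We give three protocols and two lower bounds.

- **STab-Shuffle** realizes any central mechanism from raw inputs, for any fixed $\beta\in(0,1)$ (Theorem 1).
- **SGar-Shuffle**, our main protocol, is also private and robust against any number of users who send arbitrary messages. Its overhead over a garbling of the mechanism is polynomial (Theorem 2).
- **SCode-Shuffle** reduces the dependence of this overhead on the number $d$ of items to $\mathrm{polylog}(d)$. With one-way functions, it runs every polynomial-time mechanism in polynomial time (Theorem 3).
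- An exponential gap to the central model returns if there is no sampling, if colluders can trace or withhold their messages, or if raw inputs are used with independent dummy counts (Theorem 4). Universality also fails under pure DP, where the $1/(\varepsilon n)$ error of [2] is unavoidable (Theorem 5).

These are feasibility results. Our polynomials have high degree, and we do not propose the protocols for deployment.

## 2. Related Work

**Augmented Shuffle DP.** Shufflers that drop or add messages appear in [4], [5]. LNF protocols were introduced in [2] and extended to large domains, key-value data, and trusted processors in [6], [7]. These works estimate frequencies and means. To our knowledge, no general simulation of the central model was known for them.

**General Computation by Shuffling.** Beimel et al. [8] compute general functions in two rounds, with semi-honest users and an honest majority. Bitansky et al. [9], building on additive randomized encodings [10], prove that one round of pure shuffling is universal against the collector alone. By [3], [11], this cannot extend to large coalitions. The usual obstacle in non-interactive computation is the *residual function* attack [10], [12]: colluders take their messages out of the view and try other inputs in their place. Hidden sampling prevents this attack.

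**Data Poisoning Attacks.** Poisoning of locally private protocols is studied in [13]. Wang et al. [14] give a defense in the pure shuffle model for queries that are additive over users. Our guarantee covers all mechanisms and any number of attackers.

**Cryptography from Noise.** We use wiretap codes [15], [16], which were applied to secret sharing in [17]. Noisy channels are known to enable secure computation with interaction [18], and in some cases with a single one-way sender [19]. In our setting, many deterministic senders jointly set the *amount* of noise, and this amount selects the secret that survives. Garbling, Reed–Solomon superimposed codes [20], and systematic rounding [21] are standard tools.

A server that may compute on ciphertexts could instead run generic two-party computation with the collector. Our shuffler does nothing to the users' messages except sample them independently and shuffle them.

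## 3. Preliminaries

### 3.1 Notations

There are $n$ users and $d\ge2$ items. A database $D$ is a multiset of $n$ items from $[d]=\{1,\dots,d\}$, which we identify with its histogram. Multiset union is written $H+G$. For a non-negative vector $y$, $|y|$ is the sum of its entries. For a matrix $u$, we write $u_j$ for its $j$-th row and $\bar u_{j,a}=\sum_{a'\le a}u_{j,a'}$ for its prefix sums. TV is total variation distance. Throughout, $\eta,\zeta,\omega\in(0,1/2)$ are slack parameters.

### 3.2 DP (Differential Privacy)

Two multisets are *neighboring* if one arises from the other by replacing one element. A randomized map $\mathcal M$ provides $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$$
for all neighboring $D,D'$ and all sets $O$. We use post-processing and basic adaptive composition [1].

A *central mechanism* is a randomized map from databases to a finite set. It is thus symmetric in the users, as any anonymous protocol must be.

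### 3.3 Augmented Shuffle DP Model

**Definition 1 (LNF protocol).** An LNF protocol consists of a deterministic encoder $E:[d]\to[q]^m$, a sampling probability $\beta$, a distribution $\mathcal D$ over $\mathbb Z_{\ge0}^{m\times q}$, and an analyzer. It runs $m$ *copies* in parallel.

1. A user with input $x$ sends the symbol $E(x)_c$ in copy $c$.
2. The shuffler draws $Z\sim\mathcal D$, independently of all messages. In each copy $c$, it keeps each message independently with probability $\beta$, adds $Z_{c,a}$ dummies of each symbol $a$, and shuffles.
3. The collector applies the analyzer to its *view*, the resulting table of counts $Y\in\mathbb Z_{\ge0}^{m\times q}$.

The protocol is *raw-input* if $q=d$ and $E(x)=(x,\dots,x)$. Its *cost* is the total number of messages, including dummies.

There is only one round. The framework of [2] is the raw-input case with $m=1$ and i.i.d. dummy counts.

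### 3.4 Data Poisoning and Collusion with Users

In an *attack*, $n'$ of the $n$ users send arbitrary fixed words in $[q]^m$. The shuffler fills any missing message with a default symbol. The other users follow the protocol, and $H$ denotes the multiset of their inputs. The protocol does not know $n'$.

**Definition 2.** An LNF protocol

- *realizes $\mathcal M$ with error $\zeta$* if, without an attack, its output on every $D$ is within TV $\zeta$ of $\mathcal M(D)$;
- *provides $(\varepsilon,\delta)$-DP against malicious users* if, for every attack, the map $H\mapsto Y$ provides $(\varepsilon,\delta)$-DP;
- *is robust to poisoning with error $\omega$* if, for every attack and every $H$, its output is within TV $\omega$ of $\mathcal M(H+G)$. Here $G$ is some random multiset of $n'$ items, independent of the coins of $\mathcal M$.

The second property implies the robustness to collusion of [2]. The third is the guarantee that a trusted server would give, since no protocol can stop users from lying about their inputs.

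**Remark (encryption).** As in [2], our theorems concern the ideal shuffler, and the two servers follow the protocol and do not collude. An implementation needs two properties that [2] does not need. The shuffler must re-randomize ciphertexts, so that colluders cannot recognize their own. Every accepted ciphertext must also decrypt to an element of $[q]$. When $q$ is a power of two, bitwise Goldwasser–Micali encryption [22] supplies both. Theorem 4 shows that neither can be dropped.

### 3.5 Building Blocks

**Fact 1 (geometric noise).** Let $\nu(\Delta)=\Delta+\lceil(\Delta/\eta)\log(\Delta/\zeta)\rceil$. Let $\mathsf{Geo}(\Delta)$ be the distribution on $\{0,\dots,2\nu(\Delta)\}$ with mass proportional to $e^{-\eta|z-\nu(\Delta)|/\Delta}$. Adding i.i.d. $\mathsf{Geo}(\Delta)$ noise to an integer vector of $\ell_1$-sensitivity $\Delta$ provides $(\eta,\zeta)$-DP.

Indeed, a shift of $\ell_1$-norm at most $\Delta$ leaves the support with probability at most $\Delta e^{-\eta(\nu(\Delta)-\Delta)/\Delta}\le\zeta$. Otherwise it changes the mass by a factor of at most $e^\eta$.

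**Fact 2 (wiretap codes [15], [16]).** Let $W,W'$ be finite memoryless channels with $I(X;W(X))>I(X;W'(X))$ for some input distribution. Then there are randomized codes of positive rate such that, for a uniform message, both the decoding error over $W$ and the total mutual information with the output of $W'$ tend to $0$.

**Fact 3 (garbling [23]–[25]).** Let $F$ be a randomized map from a subset of $\{0,\dots,n\}^K$ to a finite set. A *garbling of key length $S$* is a random family of keys $\mathsf k_{i,\ell}\in\{0,1\}^S$, with algorithms $\mathsf{Sim}$ and $\mathsf{Eval}$, such that:

- for every input $t$, the tuple $\mathsf k[t]=(\mathsf k_{i,t_i})_{i\in[K]}$ is distributed as $\mathsf{Sim}(F(t))$;
- $\mathsf{Eval}(\mathsf{Sim}(y))=y$ for every output $y$.

Every $F$ has a garbling, with $S$ polynomial in the size of branching programs that compute its output bits from its input and coins. To obtain it, take a perfect private simultaneous messages protocol with one extra party holding the coins, and append that party's message to all keys $\mathsf k_{1,\ell}$. If one-way functions exist, Yao's construction is polynomial in the circuit size and the security parameter, with computational indistinguishability in place of equality in distribution.

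**Fact 4 (list decoding [26]).** Given $N$ distinct points of $\mathbb F_q^2$, one can find in time $\mathrm{poly}(N,q,b)$ all polynomials of degree at most $b$ that pass through more than $\sqrt{bN}$ of them.

We also use Shamir's secret sharing [27] and Hoeffding's inequality, which remains valid for sampling without replacement [28].

## 4. Proposed Protocols

Section 4.1 explains the idea. Sections 4.2 and 4.3 set up a common framework, and Sections 4.4 to 4.6 give the three protocols. Section 4.7 compares them with earlier work. All proofs are in Appendix A.

### 4.1 Motivation and Overview

**Motivation.** If $\beta=1$, the view is the sum of the dummies and the messages. Colluders can subtract their messages and insert others. If $0<\beta<1$, a user holding item $a$ also adds hidden noise to the count of $a$ in every copy. The collector can add more such noise, but it cannot take any away.

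**Overview.** Suppose the shuffler encodes a secret in the dummy counts of item $a$ over many copies. It can choose the code so that the secret survives the noise of $\ell$ users but not that of $\ell+1$ users. We call $\ell$ the *rating* of the secret.

For each possible histogram $h$, the shuffler splits the answer $\mathcal M(h)$ into $d$ random parts. It stores part $a$ on item $a$ with rating $h_a$. All histograms have the same total, so every wrong histogram is too small in some coordinate. The part stored in that coordinate is destroyed, and only the correct answer survives.

The noise levels would themselves reveal the histogram. The shuffler therefore adds many simulated *dummy users* and shifts the ratings accordingly. Dummy users cost no accuracy, because the shuffler knows their number when it computes the answers.

**Toy Example.** Let $n=d=2$. Suppose the shuffler adds five dummy users with item 1 and three with item 2. It stores the answers for the histograms $(0,2),(1,1),(2,0)$ with ratings $(5,5),(6,4),(7,3)$. If the true histogram is $(1,1)$, the noise levels are $(6,4)$. The first answer loses its part on item 1, and the third loses its part on item 2. The collector reads the answer rated $(6,4)$ without learning which histogram this rating stands for.

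### 4.2 Framework for Our Protocols

Fix a code $x\mapsto P_x\in[q]^w$. The copies are divided into $w$ *groups*. A user with input $x$ sends $P_x(j)$ in every copy of group $j$. Raw inputs correspond to $w=1$, $q=d$, and $P_x(1)=x$. The *sketch* of a multiset $H$ is the matrix
$$u(H)_{j,a}=\#\{x\in H:P_x(j)=a\}.$$

The shuffler draws i.i.d. $z_{j,a}\sim\mathsf{Geo}(2w)$. In each copy of group $j$, it adds a fresh $\mathrm{Bin}(z_{j,a},\beta)$ number of dummies of symbol $a$. This has the same effect as $z_{j,a}$ extra users who send $a$. Put
$$v=u(H)+z,\qquad T_j=n+|z_j|=n'+|v_j|,\qquad L=n+2q\,\nu(2w).$$
Each copy of group $j$ has exactly $T_j\le L$ real and dummy users. Each protocol then adds further dummies, which carry the secrets.

### 4.3 Theoretical Properties of Our Framework

By Fact 1, the map $H\mapsto v$ provides $(\eta,\zeta)$-DP. We will show that the view reveals only $v$ and one answer.

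Fix an attack. We say that $Y$ is *$\zeta$-simulable from* a randomized map $\Phi(H)$ if there are sub-probability measures $Q_o$, each of mass at least $1-\zeta$, such that
$$\Pr[Y\in O]\ge\mathbb E_{o\sim\Phi(H)}\,Q_o(O)\qquad\text{for all }H\text{ and }O.$$
The measures may depend on the attack, but not on $H$.

**Lemma 1.** *If $Y$ is $\zeta$-simulable from an $(\varepsilon,\delta)$-DP map, then $H\mapsto Y$ provides $(\varepsilon,\delta+\zeta)$-DP.*

### 4.4 STab-Shuffle (Sample, Table Dummies, and Shuffle)

**Protocol.** Users send raw inputs. Write $T=T_1$, and encode the outputs of $\mathcal M$ as bit strings of equal length. The shuffler builds a table indexed by $y\in\{0,\dots,L\}^d$. Entry $y$ is a sample of $\mathcal M(y-z)$ if $y\ge z$ and $|y|=T$. Otherwise it is the zero string.

Each entry is split into $d$ random parts whose XOR is the entry. Each bit of part $a$ of entry $y$ is written into the dummy counts of item $a$ in fresh copies, using a wiretap code of rating $y_a$. The collector estimates $v$ from further copies that carry no secret, and decodes entry $v$.

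**Theorem 1.** *Let $\beta\in(0,1)$, and let $\mathcal M$ be any $(\varepsilon,\delta)$-DP central mechanism. With sufficiently many copies, STab-Shuffle with sampling probability $\beta$ realizes $\mathcal M$ with error $\zeta$, and its view provides $(\varepsilon+\eta,\delta+2\zeta)$-DP.*

Users are deterministic, so the guarantee is unchanged when any set of them reveal their messages. It does not cover a user who sends different items in different copies. The shuffler can exclude this by accepting one ciphertext per user and reusing it in every copy. Each user then sends exactly what she sends in [2]. Our next protocol needs no such restriction.

### 4.5 SGar-Shuffle (Sample, Garbled Dummies, and Shuffle)

Two problems remain. The table can be exponentially large. Also, a malicious user can split her messages among several items and so create uneven, fractional noise levels.

**Locks.** We first build efficient storage that responds only to the *average* noise level. Each group has the same number of *data copies*, and group 1 has some additional *header copies*. For $A\subseteq[q]$, the *load* $\lambda_j(A)$ is the number of real and dummy users who send a symbol in $A$, averaged over the data copies of group $j$.

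A *lock* $(j,A,\tau)$ stores one bit. Here $A$ is a fixed nonempty set, and the shuffler chooses the rating $\tau\in[-L,L+1]$. The lock is *sealed* if $\lambda_j(A)\ge\tau$.

**Lemma 2.** *Let $0<\xi\le1/24$. The shuffler can store $\Lambda$ locks per group with cost and running time polynomial in $w,q,L,\Lambda,1/\xi$, and $\log(1/\zeta)$. The values of $\beta$ and $m$ depend only on these parameters. For every attack, every $v$, and all ratings and bits:*

1. *The law of $Y$ dominates a measure of mass at least $1-\zeta$ that depends only on the attack, $v$, the ratings, and the bits in the unsealed locks.*
2. *For each lock, the collector obtains either the correct bit or "failure". With probability at least $1-\zeta$, it fails on every sealed lock and succeeds on every lock with $\lambda_j(A)\le\tau-6\xi$.*

**Protocol.** Let $U$ be the set of non-negative integer $w\times q$ matrices whose rows sum to $n$. Let $F$ be a randomized map on $U$ with finite range. We regard it as a function of the prefix sums $\bar u_{j,a}$ for $a<q$. Put $\xi=1/(24wq\lceil1/\omega\rceil)$.

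> **Algorithm 1 (shuffler's dummies).**
> 1. Draw the dummy users $z$ as in Section 4.2.
> 2. Draw $\theta$ uniformly from the multiples of $\xi$ in $[1/4,3/4]$.
> 3. Draw a garbling $(\mathsf k_{j,a,\ell})$ of $F$. Set $\mathsf k_{j,a,\ell}=0^S$ for $\ell\notin\{0,\dots,n\}$.
> 4. For each $j\in[w]$, $a\in[q-1]$, and $\ell\in\{0,\dots,L\}$, split the key $\mathsf k_{j,a,\ell-\bar z_{j,a}}$ into two random halves whose XOR is the key.
> 5. Store the bits of the first half in locks $(j,\,[a],\,\ell+1-\theta)$.
> 6. Store the bits of the second half in locks $(j,\,[q]\setminus[a],\,T_j-\ell+\theta)$.

> **Algorithm 2 (analyzer).** Try to open all locks. If for every $(j,a)$ there is exactly one $\ell$ for which both halves open, apply $\mathsf{Eval}$ to these keys. Otherwise, return a fixed output.

The loads of $[a]$ and its complement always sum to $T_j$. An attacker who lowers one must raise the other, so at most one key per prefix sum survives. The secret offset $\theta$ rounds fractional loads to a valid sketch.

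**Lemma 3.** *For every attack there is a non-negative integer matrix $g$, with row sums $n'$ and depending only on the attack and $\theta$, such that:*

1. *$Y$ is $\zeta$-simulable from $(v,\theta,\mathsf k[u(H)+g])$.*
2. *The analyzer returns $\mathsf{Eval}(\mathsf k[u(H)+g])$ except with probability $\zeta+\omega$. Without an attack, this probability is at most $\zeta$.*

SGar-Shuffle is the raw-input case with $F=\mathcal M$.

**Theorem 2 (main theorem).** *Let $\mathcal M$ be any $(\varepsilon,\delta)$-DP central mechanism, and let $S$ be the key length of a garbling of it. The raw-input LNF protocol SGar-Shuffle*

1. *realizes $\mathcal M$ with error $\zeta$;*
2. *provides $(\varepsilon+\eta,\delta+2\zeta)$-DP against malicious users;*
3. *is robust to poisoning with error $\zeta+\omega$.*

*Its cost is polynomial in $n,d,S,1/\eta,1/\omega$, and $\log(1/\zeta)$.*

The addition to $\delta$ can therefore be exponentially small at polynomial cost. The inverse-polynomial term $\omega$ affects only accuracy under attack.

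### 4.6 SCode-Shuffle (Sample Coded Inputs, Garbled Dummies, and Shuffle)

**Protocol.** For large $d$, users send a Reed–Solomon encoding of their input. Put $b=\lceil\log_2d\rceil$ and $\nu'=\nu(n^2b)$. Let $q=w$ be the least power of two with
$$q>(n+1)(2\nu'+2nb).\tag{1}$$
Identify $[q]$ with $\mathbb F_q$, and let $P_x$ be the polynomial whose coefficients are the $b$ bits of $x-1$. Distinct codewords agree in fewer than $b$ positions.

The sketch must now be decoded inside the garbled function. A naive decoder would break privacy. Attackers could send many almost complete codewords, all of which one victim's input completes. That input would then change many decoded items. We prevent this with noisy thresholds.

For $u\in U$, $x\in[d]$, and $i\in[n]$, let
$$\mu_u(x,i)=\#\{j:u_{j,P_x(j)}<i\}.$$
The decoder $\mathsf{Dec}(u)$ draws i.i.d. $z'_{x,i}\sim\mathsf{Geo}(n^2b)$. It outputs one copy of $x$ for each pair with $\mu_u(x,i)\le z'_{x,i}$. It then pads the result to size $n$ with item 1.

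**Lemma 4.** *Let $g$ be a non-negative integer matrix with row sums $n'$, and let $|H|=n-n'$. Then $\mathsf{Dec}(u(H)+g)=H+G$ with $|G|=n'$. For fixed $g$, the map $H\mapsto G$ provides $(\eta,\zeta)$-DP. The decoder runs in time $\mathrm{poly}(q)$.*

SCode-Shuffle runs Algorithms 1 and 2 with this code and $F=\mathcal M\circ\mathsf{Dec}$.

**Theorem 3.** *Let $\mathcal M$ be any $(\varepsilon,\delta)$-DP central mechanism. SCode-Shuffle realizes $\mathcal M$ with error $\zeta$, provides $(\varepsilon+2\eta,\delta+3\zeta)$-DP against malicious users, and is robust to poisoning with error $\zeta+\omega$. Its cost is polynomial in $n,\log d,1/\eta,1/\omega,\log(1/\zeta)$, and the key length of a garbling of $F$.*

*Suppose further that one-way functions exist and that $\mathcal M$ is sampled by a circuit of size $s$. Use Yao's garbling with security parameter $\kappa$ and $\zeta=2^{-\kappa}$. Then all parties run in time $\mathrm{poly}(n,\log d,s,1/\eta,1/\omega,\kappa)$. When this is polynomial in $\kappa$, the two accuracy guarantees hold up to negligible terms. Under every attack, the view is computationally indistinguishable from the output of an $(\varepsilon+2\eta,\delta+2\zeta)$-DP map of $H$.*

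### 4.7 Comparison with Existing Protocols

A dash means that we know of no such guarantee.

| Protocol | Shuffler | Tasks | Rounds | Colluding users | Poisoning |
|---|---|---|---|---|---|
| [8] | pure | general | 2 | semi-honest minority | – |
| [9] | pure | general | 1 | large coalitions ruled out by [3] | – |
| [14] | pure, several | additive queries | 1 | publicly bounded number | error grows by a polylogarithmic factor times the number of attackers |
| [2] | augmented | frequencies | 1 | up to $n-1$ | as in the central model |
| Theorems 2, 3 | augmented | general | 1 | up to $n-1$, malicious | as in the central model, up to TV $\zeta+\omega$ |

## 5. Lower Bounds

Let $\chi_1,\dots,\chi_k:[d]\to\{\pm1\}$ be pairwise orthogonal functions of mean zero, with $k\ge2$. In the *identification task*, $V\in[k]$ is uniform, the inputs are i.i.d. uniform on $\{x:\chi_V(x)=1\}$, and the goal is to output $V$. Coordinate functions give selection among $k$ attributes. The nontrivial characters of $\{0,1\}^b$ give a form of parity learning with $k=2^b-1$.

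**Theorem 4.** *Suppose an LNF protocol provides $(\varepsilon,\delta)$-DP against a collector who colludes with $n-1$ users, and that one of the following holds:*

1. *$\beta=1$;*
2. *the collector learns which of the colluders' messages were sampled;*
3. *colluders can withhold their messages without the shuffler noticing;*
4. *the protocol is raw-input, and the columns of $Z$ for different items are independent.*

*Then it solves the identification task with probability at most*
$$\frac1k+n\Big(\frac{e^\varepsilon-1}{2\sqrt k}+\delta\Big).$$

The proof adapts the hybrid argument of Cheu and Ullman [3]. Case 4 includes every protocol in the framework of [2].

**Corollary 1.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. For every $\beta\in(0,1)$, an $(\varepsilon,\delta)$-DP raw-input LNF protocol solves the identification task with probability $2/3$ using $O(\varepsilon^{-1}\log k)$ users. For $\beta=1$, every LNF protocol needs $\Omega(\min\{\sqrt k/\varepsilon,\,1/\delta\})$ users.*

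Finally, the positive addition to $\delta$ in our theorems is necessary. Let $f_a$ be the relative frequency of item $a$, and let $\hat f_a$ be its estimate.

**Theorem 5.** *Every $(\varepsilon,0)$-DP LNF protocol has, on some database,*
$$\mathbb E\sum_{a=1}^d(\hat f_a-f_a)^2\ \ge\ \frac{e^{-\varepsilon}}{3(\varepsilon n+2)}.$$

The central model achieves $O(d/(\varepsilon n)^2)$. The pure-DP protocol S1Geo-Shuffle of [2] has loss about $2/(\varepsilon n)+8d/(\varepsilon n)^2$. For $\varepsilon\le1$ and $d\le\varepsilon n$, it is therefore optimal up to a constant among all protocols of Definition 1.

## 6. Conclusions

A shuffler that only samples, adds dummies, and shuffles can run every central mechanism under approximate DP. It needs no extra users, and malicious users can do essentially no more than they could against a trusted server. For raw inputs, both hidden sampling and correlated dummies are necessary. It remains open how few copies suffice for specific tasks such as selection, and whether the poisoning error $\omega$ can be made negligible at polynomial cost.

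## Appendix A. Proofs of Statements in Sections 4 and 5

### A.1 Proof of Lemma 1

Let $H,H'$ be neighboring. The function $o\mapsto Q_o(O)$ takes values in $[0,1]$, so DP of $\Phi$ applies to its expectation. Hence
$$\Pr_H[Y\in O]\le\mathbb E\,Q_{\Phi(H)}(O)+\zeta\le e^\varepsilon\,\mathbb E\,Q_{\Phi(H')}(O)+\delta+\zeta\le e^\varepsilon\Pr_{H'}[Y\in O]+\delta+\zeta.\qquad∎$$

### A.2 Proof of Theorem 1

**The codes.** Let $X$ be a uniform bit. Put $W_\ell=X+\mathrm{Bin}(\ell,\beta)$ and $W_{\ell+1}=W_\ell+\mathrm{Ber}(\beta)$. Given $W_{\ell+1}=1$, both $W_\ell=0$ and $W_\ell=1$ have positive probability. The first forces $X=0$, and the second does not. Therefore
$$I(X;W_\ell)-I(X;W_{\ell+1})=I(X;W_\ell\mid W_{\ell+1})>0.$$

Apply Fact 2, keep one bit of the message, and treat the other bits as coins. By Pinsker's inequality, for every $\zeta'>0$ we obtain a randomized encoding of a bit as a binary word with two properties:

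- after adding i.i.d. $\mathrm{Bin}(\ell,\beta)$ noise, either value of the bit is decoded with error at most $\zeta'$;
- after adding i.i.d. $\mathrm{Bin}(\ell+1,\beta)$ noise, the laws for the two values are within TV $\zeta'$.

By post-processing, the second property also holds at all higher noise levels. This is our code of rating $\ell$. Its letters are used as dummy counts. Let $\zeta'$ be $\zeta/2$ divided by the number of stored bits.

**Accuracy.** In each copy, real and dummy users add an independent $\mathrm{Bin}(v_a,\beta)$ to the count of item $a$. Enough copies without secrets therefore determine $v$ except with probability $\zeta/2$. The parts of entry $v$ have ratings exactly $v_a$, so all are decoded except with probability $\zeta/2$. This entry is a sample of $\mathcal M(D)$.

**Privacy.** Call part $a$ of entry $y$ *destroyed* if $y_a<v_a$. For each bit of a destroyed part, the two possible laws of the noisy word dominate a common measure of mass at least $1-\zeta'$. Given $v$ and all stored bits, the noisy words and the remaining counts are independent. Thus the law of $Y$ dominates a measure of mass at least $1-\zeta$ that depends only on $v$ and the undestroyed parts.

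There are three kinds of entries.

- If $y\not\ge v$, some part is destroyed, so the remaining parts are uniform.
- If $y\ge v$ and $y\ne v$, then $|y|>T$, so the parts form a random sharing of zero.
- If $y=v$, the parts form a random sharing of a sample of $\mathcal M(D)$ that is independent of $z$.

Hence $Y$ is $\zeta$-simulable from $(v,\mathcal M(D))$, which provides $(\varepsilon+\eta,\delta+\zeta)$-DP. Lemma 1 completes the proof. ∎

### A.3 Proof of Lemma 2

**Parameters.** Set
$$\alpha=\frac{\xi}{L^2},\qquad N=\Big\lceil\frac{\log(2w\Lambda/\zeta)}{\alpha^2\xi^2}\Big\rceil,$$
and let $p$ be a prime in $(N,2N]$. Then set
$$B=\Big\lceil\frac{L^2}{\xi^2}\log\frac{4w\Lambda Np}{\zeta}\Big\rceil,\qquad R=\Big\lceil\frac{pBqL}{\xi}\Big\rceil,\qquad\beta=\frac{\alpha}{pB}.$$

**Construction.** Each lock consists of $N$ *boxes*. Each box consists of $p$ *bundles*, indexed by $\mathbb F_p$, and each bundle consists of $B$ copies. A group has $\Lambda NpB$ data copies, which the shuffler assigns to its bundles uniformly at random.

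For a lock $(j,A,\tau)$, put $r=\lfloor\alpha(\tau-4\xi)N\rfloor<N$. Choose a uniform polynomial over $\mathbb F_p$ of degree at most $N-r-1$ whose constant term is the stored bit. Its values at $1,\dots,N$ are the *shares*, one per box. Any $N-r$ shares determine the bit, and fewer shares are jointly uniform. In particular, if $r<0$, all $N$ shares are jointly uniform.

Consider a box with share $s$. Its *coordinates* are the pairs $(c,a)$ with $c$ a copy in the box and $a\in A$. Their number is $t\le pBq$. The shuffler adds $X_{c,a}$ dummies at each coordinate, where the $X_{c,a}$ are i.i.d. uniform on $\{0,\dots,R-1\}$. Let $i(c)\in\mathbb F_p$ be the bundle containing $c$, and write
$$\langle X\rangle=\sum_{c,a}i(c)X_{c,a}\in\mathbb F_p.$$

The *header* is a bit string of fixed length. It lists the assignment of copies, the value $r$ for each lock, and the values $|X|$ and $\sigma=s+\langle X\rangle$ for each box. Each header bit is sent in its own copy as either $0$ or $L+1$ dummies of symbol 1. Real and dummy users add at most $L$ to this count, so the header is always read correctly. All sizes and running times are polynomial.

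**Reading.** At the coordinates of a box, the collector sees $X+e$, where $e\ge0$ counts the sampled messages of real and dummy users. Call the box *intact* if $e=0$. The collector recognizes this event by $|X+e|=|X|$, and then computes $s=\sigma-\langle X\rangle$. It opens a lock if at least $N-r$ boxes are intact, and reports failure otherwise. It never obtains a wrong bit.

**Balanced assignments.** The attack and $v$ determine the number of senders of each symbol in each copy. Fix a lock, and write $\lambda=\lambda_j(A)$. In one of its boxes, let $M_i$ be the number of messages of real and dummy users, before sampling, that lie in bundle $i$ and have a symbol in $A$.

The variable $M_i$ is a sum of $B$ values in $[0,L]$, drawn without replacement from a population of mean $\lambda$. Hence
$$\Pr\big[|M_i/B-\lambda|>\xi\big]\le2e^{-2B\xi^2/L^2}.$$
By a union bound over the $w\Lambda Np$ bundles, all of them satisfy $|M_i/B-\lambda|\le\xi$ except with probability $\zeta/2$. Fix such a *balanced* assignment.

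**One box.** By a union bound over messages,
$$\Pr[\text{the box is not intact}]\le\beta\sum_iM_i\le\alpha(\lambda+\xi).\tag{2}$$

Next, fix $y\in\{1,\dots,R-1\}^t$ and $\sigma_0\in\mathbb F_p$. The *box data* $(X+e,|X|,\sigma)$ equal $(y,|y|-1,\sigma_0)$ exactly when three things happen:

- exactly one message is sampled at the box's coordinates;
- that message lies in bundle $i^*=s+\langle y\rangle-\sigma_0$;
- $X=y-e$.

For every unit vector $e$, the vector $y-e$ is in the support of $X$. Put $M=\sum_iM_i\le pBL$, so that $\beta M\le\xi/L$. The event then has probability
$$R^{-t}M_{i^*}\,\beta(1-\beta)^{M-1}\ \ge\ R^{-t}\,\frac{\alpha}{p}\,(\lambda-\xi)_+\Big(1-\frac\xi L\Big).$$
The right-hand side does not depend on $s$.

Let $J$ be the law of $(y,|y|-1,\sigma_0)$ for uniform $y$ and $\sigma_0$. We have $(1-1/R)^t\ge1-\xi/L$ and $\lambda\le L$. So, for every share $s$, the law of the box data dominates $\pi J$, where
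$$\pi=\alpha(\lambda-3\xi)_+.\tag{3}$$

We may therefore generate the box data by first tossing a coin with heads probability $\pi$, independently of the share. On heads, we draw from $J$; such a box is not intact. On tails, we draw from the remaining law, which may depend on the share.

Given the assignment and the shares, different boxes are independent. The sampled counts outside the boxes' coordinates are independent of all box data, and their law depends only on $v$ and the attack.

**Sealed locks.** Suppose $\lambda\ge\tau$. By (3) and Hoeffding's inequality, more than $\alpha(\tau-4\xi)N$ coins show heads, except with probability $e^{-2N\alpha^2\xi^2}\le\zeta/(2w\Lambda)$. Then at most $N-r-1$ boxes show tails. Their shares are jointly uniform, whatever the stored bit is, and the lock does not open.

Restrict the law of $Y$ to the event that the assignment is balanced and every sealed lock has this many heads. The resulting measure has mass at least $1-\zeta$ and does not depend on the sealed bits. This proves part 1.

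**Lightly loaded locks.** Suppose $\lambda\le\tau-6\xi$. By (2) and Hoeffding's inequality, at most $\alpha(\tau-4\xi)N$ boxes fail to be intact, except with probability $\zeta/(2w\Lambda)$. This number is an integer, so it is at most $r$, and the lock opens. A union bound over the assignment and all locks proves part 2. ∎

### A.4 Proof of Lemma 3

Apply Lemma 2 with $\Lambda=2S(q-1)(L+1)$. Let $\varphi_{j,a}$ be the number of attackers who send $a$, averaged over the data copies of group $j$. Define $g$ through its prefix sums:
$$\bar g_{j,a}=\lfloor\bar\varphi_{j,a}+\theta\rfloor\qquad(0\le a\le q).$$
These are non-decreasing in $a$ and run from $0$ to $n'$. Thus $g$ is a non-negative integer matrix with row sums $n'$. Put $u=u(H)+g\in U$.

Fix $(j,a)$, and let $\lambda=\lambda_j([a])=\bar v_{j,a}+\bar\varphi_{j,a}$. Every user sends exactly one symbol in each copy, so the complement of $[a]$ has load $T_j-\lambda$. The first half at position $\ell$ is therefore unsealed exactly when $\lambda+\theta<\ell+1$. The second half is unsealed exactly when $\lambda+\theta>\ell$. Both can be unsealed only at
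$$\ell^*=\lfloor\lambda+\theta\rfloor=\bar z_{j,a}+\bar u_{j,a},$$
and the key stored there is $\mathsf k_{j,a,\bar u_{j,a}}$.

At every other position, at most one half is unsealed, and it is an independent uniform string. The loads and ratings are determined by $v$, $\theta$, and the attack. Hence the contents of all unsealed locks can be generated from $(v,\theta,\mathsf k[u])$. Part 1 now follows from Lemma 2(1).

For part 2, suppose every $\bar\varphi_{j,a}+\theta$ is at distance at least $6\xi$ from the integers. Then all locks at $\ell^*$ have load at most their rating minus $6\xi$. By Lemma 2(2), the analyzer obtains exactly $\mathsf k[u]$ except with probability $\zeta$.

For each $(j,a)$, at most 12 values of $\theta$ violate the distance condition, out of at least $1/(2\xi)$ values. The condition thus fails with probability at most $24\xi wq\le\omega$. Without an attack, $\varphi=0$, and the condition always holds. ∎

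### A.5 Proof of Theorem 2

For raw inputs, $g$ is the histogram of a multiset $G$ of $n'$ items. It depends only on the attack and $\theta$. The variables $z$, $\theta$, and the garbling are independent. So, given $z$ and $\theta$, the tuple $\mathsf k[u(H)+g]$ is distributed as $\mathsf{Sim}(\mathcal M(H+G))$. Parts 1 and 3 follow from Lemma 3(2).

For each $\theta$, the map $H\mapsto(v,\mathsf{Sim}(\mathcal M(H+G)))$ provides $(\varepsilon+\eta,\delta+\zeta)$-DP by composition. The law of $\theta$ does not depend on $H$. Part 2 therefore follows from Lemmas 3(1) and 1. The cost bound follows from Lemma 2. ∎

### A.6 Proof of Lemma 4

Let $u=u(H)+g$, and let $h_x$ be the multiplicity of $x$ in $H$. If $i\le h_x$, then $\mu_u(x,i)=0$, so the pair $(x,i)$ is accepted. The output therefore contains $H$.

At every position $j$, we have $u_{j,P_x(j)}\ge h_x+g_{j,P_x(j)}$. Equality fails only where $P_x$ meets the codeword of another item of $H$, which happens in at most $nb$ positions. So, for $i\ge1$,
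$$\mu_g(x,i)-nb\ \le\ \mu_u(x,h_x+i)\ \le\ \mu_g(x,i).\tag{4}$$
Consequently, $(x,h_x+i)$ can be accepted only if $(x,i)$ belongs to
$$I=\{(x,i):\mu_g(x,i)\le2\nu'+nb\}.$$
This set depends only on $g$.

We claim that $|I|\le n'$. The set $I$ is downward closed in $i$. If the claim fails, we can choose distinct items $x$ and integers $i_x\ge1$ with $(x,i_x)\in I$ and $\sum_xi_x=n'+1$. Each chosen $x$ has at least $q-2\nu'-2nb$ positions $j$ at which $g_{j,P_x(j)}\ge i_x$ and no other chosen codeword meets $P_x$. These entries of $g$ are all distinct. Summing them gives
$$n'q\ge(n'+1)(q-2\nu'-2nb),$$
which contradicts (1). So the padded output is $H+G$ with $|G|=n'$.

The multiset $G$ is a fixed function of the vector
$$\big(z'_{x,h_x+i}-\mu_u(x,h_x+i)\big)_{(x,i)\in I}.$$
Its noise terms are i.i.d. $\mathsf{Geo}(n^2b)$. By (4), its deterministic part has $\ell_1$-sensitivity at most $|I|\,nb\le n^2b$. Fact 1 gives $(\eta,\zeta)$-DP.

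Finally, $u$ has at most $nq$ nonzero entries. An item can be accepted only if its polynomial passes through at least $q-2\nu'$ of them. By (1), $q-2\nu'>q/2>\sqrt{bnq}$. Fact 4 lists all such items, and noise needs to be drawn only for them. ∎

### A.7 Proof of Theorem 3

Fix the attack and $\theta$, and hence $g$. By Lemma 4, $F(u(H)+g)=\mathcal M(H+G)$ with $|G|=n'$. The two accuracy guarantees follow from Lemma 3(2).

By adaptive composition, $H\mapsto\mathcal M(H+G)$ provides $(\varepsilon+\eta,\delta+\zeta)$-DP. Therefore
$$\Phi(H)=\big(v,\ \theta,\ F(u(H)+g)\big)$$
provides $(\varepsilon+2\eta,\delta+2\zeta)$-DP. Lemmas 3(1) and 1 give the privacy claim. The cost bound follows from Lemma 2, since $q=w=\mathrm{poly}(n,\log d,1/\eta,\log(1/\zeta))$.

For the computational claim, $F$ has a circuit of polynomial size, with the geometric noise sampled to exponentially small error. Consider the view in which all sealed locks store $0$. By Lemma 2(1), it is within TV $\zeta$ of the real view. By Appendix A.4, it can be generated in polynomial time from the attack and $(v,\theta,\mathsf k[u(H)+g])$. By Fact 3, replacing these keys with $\mathsf{Sim}(F(u(H)+g))$ is computationally undetectable. The result is a post-processing of $\Phi(H)$. ∎

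### A.8 Proofs of Theorem 4 and Corollary 1

**Reduction to one user.** Let $C(x)$ be the table of sampled messages of one user with input $x$. Let $W_x$ be the law of $Z+C(x)$. We claim that $x\mapsto W_x$ provides $(\varepsilon,\delta)$-DP.

In cases 1 and 2, the collector subtracts the colluders' contribution from $Y$. In case 3, the colluders contribute nothing. In case 4, note that $d\ge k+1\ge3$. Given $x\ne x'$, let all other users hold a third item. Columns $x$ and $x'$ of the view are then those of $Z+C(\cdot)$. The other columns of $Z+C(\cdot)$ are independent of these two and have the same law for both inputs. This proves the claim.

**One hybrid step.** Let $W'_x(y)$ be $W_x(y)$ clipped to the interval $[e^{-\varepsilon}W_1(y),e^\varepsilon W_1(y)]$. By the claim,
$$\sum_y|W_x(y)-W'_x(y)|\le2\delta,\qquad|W'_x(y)-W_1(y)|\le(e^\varepsilon-1)W_1(y).$$

An input has mass function $(1+\chi_V(x))/d$. Replace one user's input by a uniform item. Given $V$, the other users' contributions are independent of hers and of $Z$. So the law of $(V,Y)$ changes in TV by at most
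$$\frac12\sum_y\mathbb E_V\big|\mathbb E_x\,\chi_V(x)W_x(y)\big|\ \le\ \delta+\frac12\sum_y\mathbb E_V\big|\mathbb E_x\,\chi_V(x)\big(W'_x(y)-W_1(y)\big)\big|,$$
where $x$ is uniform. By the Cauchy–Schwarz and Bessel inequalities, the $y$-th term of the last sum is at most $(e^\varepsilon-1)W_1(y)/\sqrt k$. One step thus costs at most $\delta+(e^\varepsilon-1)/(2\sqrt k)$.

After $n$ steps, $Y$ is independent of $V$, and the success probability is at most $1/k$. This proves Theorem 4 and the lower bound in Corollary 1.

**The upper bound.** Give index $i$ the score $\#\{x\in D:\chi_i(x)=1\}$. The index $V$ has score $n$. By orthogonality, every other score is $\mathrm{Bin}(n,1/2)$, so all are at most $3n/4$ except with probability $ke^{-n/8}$.

The exponential mechanism [29] with weights $\exp(\varepsilon\cdot\mathrm{score}/4)$ provides $(\varepsilon/2,0)$-DP. On the event above, it errs with probability at most $ke^{-\varepsilon n/16}$. Apply Theorem 1 with $\eta=\varepsilon/4$ and $\zeta=\delta/10$. ∎

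### A.9 Proof of Theorem 5

Consider databases that contain only items 1 and 2, and let $h$ be the multiplicity of item 1. Let $\Gamma$ be the set of copies $c$ with $E(1)_c\ne E(2)_c$. Put
$$Y^*=\sum_{c\in\Gamma}Y_{c,E(1)_c},\qquad Z^*=\sum_{c\in\Gamma}Z_{c,E(1)_c}.$$
Then $Y^*=Z^*+\mathrm{Bin}(h|\Gamma|,\beta)$. If $t$ is the least value in the support of $Z^*$, then
$$\Pr[Y^*=t]=\Pr[Z^*=t]\,(1-\beta)^{h|\Gamma|}.$$
Comparing $h=0$ with $h=1$, pure DP gives $(1-\beta)^{|\Gamma|}\ge e^{-\varepsilon}$.

Call a user *visible* if one of her messages in $\Gamma$ is sampled. Users are visible independently of each other and of their inputs, with probability $\pi\le1-e^{-\varepsilon}$. The view does not depend on the inputs of the invisible users.

Draw $\rho$ uniformly from $[0,1]$, and let each input be 1 with probability $\rho$. Revealing the $r$ visible inputs can only help the analyzer. If $i$ of them equal 1, the remaining count is beta-binomial with variance
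$$\frac{(n-r)(n+2)(i+1)(r-i+1)}{(r+2)^2(r+3)}.$$
Given $r$, the value $i$ is uniform on $\{0,\dots,r\}$. The average of this variance is therefore
$$\frac{(n-r)(n+2)}{6(r+2)}.$$
This expression is convex in $r$, and $\mathbb E\,r=\pi n$. By Jensen's inequality, the Bayes risk for the two frequencies $f_1,f_2$ is at least
$$\frac2{n^2}\cdot\frac{(1-\pi)n(n+2)}{6(\pi n+2)}\ \ge\ \frac{e^{-\varepsilon}}{3(\varepsilon n+2)}.$$
Some database has at least this expected loss. ∎
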